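# How much can the choice of inputs help in learning an extensive-width quadratic network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-hidden-layer network with quadratic activation, Gaussian weights, input dimension $d$ and width $\kappa d$, learned from $\alpha d^2$ noiseless labels. For Gaussian inputs, Maillard et al. (2024) found that the Bayes-optimal error vanishes at the ratio $\alpha_{\rm PR}$ given by counting degrees of freedom. We ask how far other inputs can improve this, in terms of the deficit $\delta=1-\alpha/\alpha_{\rm PR}$. We prove that no inputs chosen independently of the teacher can lower the threshold: for $\kappa\ne1$ the error is at least $c(\kappa)\delta^3$. For $\kappa>1$, the best such inputs have error asymptotic to $(1-1/\kappa)\delta$ as $\delta\to0$, which matches the Gaussian prediction, and adaptive inputs gain only a constant factor. For $\kappa<1$, adaptivity gains exponentially: using exact labels and exact real arithmetic, we construct adaptive inputs with error at most $Ce^{-c(\kappa)/\delta}$. Whether adaptivity can move the threshold itself for $\kappa<1$ remains open.

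## 1 Introduction

In the teacher-student setting, the Bayes-optimal error bounds what any algorithm can extract from a given dataset. It does not say whether another dataset of the same size would have been more useful. This matters when the inputs have an unfamiliar distribution, or when the learner can choose them.

Maillard, Troiani, Martin, Krzakala and Zdeborová [1] derived the Bayes-optimal error for a quadratic network of width $m=\kappa d$ learned from $n=\alpha d^2$ Gaussian inputs. Without noise, their learning curve reaches zero at

$$
\alpha_{\rm PR}=\kappa-\frac{\kappa^2}{2}\quad(\kappa\le1),\qquad\qquad \alpha_{\rm PR}=\frac12\quad(\kappa\ge1).\tag{1}
$$

They compute the slope of the curve at this point, and observe that $\alpha_{\rm PR}d^2$ is the number of degrees of freedom of the teacher. They also list Gaussian inputs among the main limitations of their analysis.

One might expect the count of degrees of freedom to settle the question for all inputs. However, it only excludes exact recovery. When $\kappa<1$, the teachers consistent with the labels form a curved variety, and the posterior may occupy a very small part of it. In fact a single continuous measurement can determine many Gaussian variables to any prescribed mean squared error, an idea that goes back to Shannon [2]. The issue is whether evaluations of a quadratic network can imitate such a measurement.

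**Our contributions –** The answer depends on whether the inputs are adaptive and on whether $\kappa$ exceeds one.

- For inputs with any joint law independent of the teacher, the error stays bounded away from zero when $\alpha<\alpha_{\rm PR}$ (Theorem 1). The proof rests on a dimension-free inequality for polynomial measurements of a Gaussian vector, valid for every measurable estimator.
- For $\kappa>1$, the slope found in [1] is the best possible among all such inputs (Theorem 2).
- For $\kappa<1$, adaptive inputs with exact labels reach an error exponentially small in $1/(\alpha_{\rm PR}-\alpha)$ (Theorem 3). The learner makes the teacher evaluate an arithmetic circuit on its own weights.
- For $\kappa\ge1$, adaptivity cannot lower the threshold. For $\kappa>1$ it improves the slope, by a factor that we bound on both sides (Theorem 4).
- For the activations $z^p$ with $p\ge3$, proposed at the end of [1], the noiseless information-theoretic threshold for recovering the weight tensor is $\alpha=\kappa$. Gaussian inputs attain it and no non-adaptive inputs improve it (Theorem 5).

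**Further related works –** Xu et al. [3] proved the formula of [1] for positive noise and $\kappa\ne1$. Their universality theorem covers independent sensing matrices that obey a central limit theorem, and gives no bound for arbitrary designs. Dimension counts for exact recovery are classical; see [4] for low-rank matrices. The converse bounds of Wu and Verdú [5] for analog compression assume a linear encoder or a Lipschitz decoder. Here the labels are nonlinear in the weights and the decoder is unrestricted.

The lower bounds for adaptive sensing in [6, 7] rely on measurement noise. Exact matrix-vector queries to a Wishart matrix were analyzed by Braverman et al. [8]. Closest to our Theorem 4 is the work of Dorn et al. [9] on gradient-free optimization. They use the fact that a full-rank Wishart posterior is the prior restricted to an affine slice, and we use it too. Krieg, Novak and Ullrich [10] showed that logarithmically many adaptive continuous measurements approximate any vector, but their measurements are not restricted to quadratic forms. To our knowledge, neither the threshold for arbitrary non-adaptive inputs at $\kappa<1$ nor the exponential gain from adaptivity was known.

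## 2 Setting

The teacher weights $w_1,\dots,w_m$ are independent $\mathcal N(0,I_d)$ vectors and form the columns of $W\in\mathbb R^{d\times m}$. The label of an input $x$ is

$$
y(x)=\frac1m\sum_{k=1}^m\Big(\frac{w_k^\top x}{\sqrt d}\Big)^2=\frac{x^\top Sx}{d},\qquad S=\frac{WW^\top}{m}.
$$

We let $d\to\infty$ with $m/d\to\kappa>0$ and $n=\lfloor\alpha d^2\rfloor$. As in [1], the error of an estimator is

$$
\mathrm{MSE}=\frac m{d^2}\,\mathbb E\|\hat S-S\|_F^2 .
$$

It tends to $1$ for $\hat S=I_d$. Once $\operatorname{Tr}S$ is known, which costs $d$ labels, it equals $m/2$ times the test error on a Gaussian input.

**Designs –** A design is *fixed* if $(x_1,\dots,x_n)$ is independent of $W$. This includes i.i.d. inputs from any distribution. It is *adaptive* if each input is a measurable function of the previous labels and of independent randomness.

We write $E_{\rm fix}(\alpha,\kappa)$ and $E_{\rm ad}(\alpha,\kappa)$ for the infimum of the MSE over designs and estimators. Lower bounds on these quantities refer to the $\liminf$ in $d$, and upper bounds to the $\limsup$.

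**Scope of the bounds –** Our lower bounds remain valid if the learner may query $\operatorname{Tr}[AS]$ for any symmetric $A$. They also hold for noisy labels that can be simulated from the exact ones, such as those of [1]. Our upper bounds use only labels $y(x)$, but need them to be exact.

## 3 Main results

**Notations –** We set

$$
\delta=1-\frac{\alpha}{\alpha_{\rm PR}},\qquad \lambda_-=(1-\kappa^{-1/2})^2,\qquad g(\kappa)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$

The spectrum of $S$ converges to the Marchenko-Pastur law $\mu_\kappa$. This law has an atom $(1-\kappa)_+$ at zero, and its continuous part has lower edge $\lambda_-$.

### 3.1 Fixed designs

**Theorem 1 (The threshold cannot be lowered).** *For every $\kappa>0$ and $\alpha<\alpha_{\rm PR}$, we have $E_{\rm fix}(\alpha,\kappa)>0$. If $\kappa\neq1$, then*

$$
E_{\rm fix}(\alpha,\kappa)\ \ge\ \frac{\lambda_-\,\alpha_{\rm PR}}{200}\,\delta^3 .
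$$

The threshold is attained by reading $S$ column by column. A standard computation, recalled in Appendix A, gives for $\alpha\le\alpha_{\rm PR}$

$$
E_{\rm fix}(\alpha,\kappa)\le(1-2\alpha)\Big(1-\frac{1-\sqrt{1-2\alpha}}{\kappa}\Big).\tag{2}
$$

**Theorem 2 (The optimal slope).** *For $\kappa>1$ and $\alpha<1/2$,*

$$
\Big(1-\frac1\kappa\Big)\delta\ \le\ E_{\rm fix}(\alpha,\kappa)\ \le\ \Big(1-\frac1\kappa\Big)\delta+\frac{\delta^{3/2}}{\kappa}.
$$

### 3.2 Adaptive designs

**Theorem 3 (An exponential gain for narrow teachers).** *There is an absolute constant $C$, and for every $\kappa<1$ a constant $c(\kappa)>0$, such that for all $\alpha<\alpha_{\rm PR}$,*

$$
E_{\rm ad}(\alpha,\kappa)\le Ce^{-c(\kappa)/\delta}.
$$

**Theorem 4 (Limits of adaptivity).**

*(i) For $\kappa>1$ and $\alpha<1/2$, we have $E_{\rm ad}(\alpha,\kappa)\ge g(\kappa)(1-1/\kappa)\,\delta$.*

*(ii) For $\kappa>1$, two rounds of queries achieve the error $[g(2\kappa)+o(1)](1-1/\kappa)\,\delta$ as $\delta\to0$.*

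*(iii) For every $\kappa>0$ and $\alpha<\min(\kappa,1)^2/2$, we have $E_{\rm ad}(\alpha,\kappa)>0$.*

### 3.3 Activations of higher degree

With the activation $z^p$, a noiseless label is a known multiple of $\langle\mathsf T,x^{\otimes p}\rangle$, where $\mathsf T=\sum_k w_k^{\otimes p}$.

**Theorem 5.** *Let $p\ge3$ be an integer. If $\alpha<\kappa$, there is $c(p,\alpha,\kappa)>0$ such that, for large $d$, every fixed design and every estimator satisfy $\mathbb E\|\hat{\mathsf T}-\mathsf T\|^2\ge c\,\mathbb E\|\mathsf T\|^2$. Conversely, the labels of $md+1$ Gaussian inputs determine $\mathsf T$ almost surely.*

## 4 Derivation of the main results

In all lower bounds we condition on the learner's randomness, so the design is deterministic. Theorem 4(ii) is proved in Appendix A and Theorem 5 in Appendix C.

### 4.1 A dimension count that controls the error

For a positive semidefinite matrix $\Lambda$, let $\Lambda\wedge\tau$ be the matrix obtained by capping its eigenvalues at $\tau$. We write $\mathrm Df$ for the Jacobian of $f$.

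**Proposition 6.** *Let $w\sim\mathcal N(0,I_D)$. Let $f:\mathbb R^D\to\mathbb R^P$ and $Y:\mathbb R^D\to\mathbb R^n$ be polynomial maps of degree at most $p$, and set $\Lambda=\mathrm Df^\top \mathrm Df$. For every measurable $F$, every $\tau>0$ and every odd integer $M\ge1$,*

$$
\mathbb E\,|f(w)-F(Y(w))|^2\ \ge\ \frac{\mathbb E\operatorname{Tr}[\Lambda(w)\wedge\tau]}{(M+2p-2)^2}-\frac{\tau n}{M^2}.\tag{3}
$$

For smooth $F$, the Jacobian of $F\circ Y$ has rank at most $n$. A small error does not force the Jacobians of $f$ and $F\circ Y$ to be close, so this alone proves nothing. We average the Jacobians over a random two-dimensional torus. This gains one derivative, and it can be done with little increase in the relative rank.

The torus is a two-dimensional version of the random circles used by Kane [11]. The rank count is in the spirit of Kayal's shifted partial derivatives [12].

*Proof.* Smooth compactly supported functions are dense in $L^2$ of the law of $Y(w)$, so we may assume that $F$ is one. Put $e=f-F\circ Y$.

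**Step 1: A random torus –** Let $g_1,\dots,g_4$ be independent copies of $w$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^2$, with the uniform probability measure, define

$$
w_\theta=\tfrac1{\sqrt2}\,(g_1\cos\theta_1+g_2\sin\theta_1+g_3\cos\theta_2+g_4\sin\theta_2).
$$

Each $w_\theta$ is standard Gaussian. The correlation of $w_\theta$ and $w_{\theta'}$ is $\rho(\theta-\theta')$, where $\rho(\theta)=(\cos\theta_1+\cos\theta_2)/2$.

Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $(M-1)/2$ in each variable. Define $\mathcal P'$ in the same way, with the degree increased by $p-1$. Their dimensions are $N=M^2$ and $N'=(M+2p-2)^2$. Their reproducing kernels are sums of $N$ and $N'$ characters, so

$$
K(\theta,\theta)=N,\qquad |K|\le N,\qquad |K'|\le N'.
$$

With $\Pi'$ the orthogonal projection onto $\mathcal P'$, consider the random operator

$$
B:\mathcal P\otimes\mathbb R^D\to\mathcal P'\otimes\mathbb R^P,\qquad BH=\Pi'\big[\theta\mapsto \mathrm De(w_\theta)H(\theta)\big].
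$$

**Step 2: The error bounds the operator –** Expanding in orthonormal bases gives

$$
\|B\|_{\rm HS}^2=\iint K(\theta,\theta')K'(\theta,\theta')\,\langle \mathrm De(w_\theta),\mathrm De(w_{\theta'})\rangle\,d\theta\,d\theta'.
$$

Let $e=\sum_ke_k$ be the Hermite decomposition of $e$. Then

$$
\mathbb E\langle \mathrm De(w_\theta),\mathrm De(w_{\theta'})\rangle=\sum_{k\ge1}k\,\rho(\theta-\theta')^{k-1}\,\mathbb E|e_k|^2 .
$$

We claim that $(j+1)\int|\rho|^j\le1$ for all $j\ge0$. If $a,b$ are independent uniform angles, then $\theta=(a+b,a-b)$ is uniform and $\rho(\theta)=\cos a\cos b$. Hence $\int|\rho|^j=c_j^2$, where $c_j=\mathbb E|\cos a|^j$. The claim holds for $c_0=1$ and $c_1=2/\pi$. For $j\ge2$, Wallis' identity gives $c_j^2\le c_{j-1}c_j=2/(\pi j)\le1/(j+1)$. Therefore

$$
\mathbb E\|B\|_{\rm HS}^2\le NN'\,\mathbb E|e|^2.\tag{4}
$$

**Step 3: The measurements have a large kernel –** The entries of $\mathrm DY(w_\theta)$ and $\mathrm Df(w_\theta)$ are trigonometric polynomials of degree at most $p-1$. Thus $H\mapsto \mathrm DY(w_\theta)H(\theta)$ maps $\mathcal P\otimes\mathbb R^D$ into $\mathcal P'\otimes\mathbb R^n$, and its kernel $\mathcal K$ has codimension at most $nN'$. For $H\in\mathcal K$, the chain rule gives $BH=\mathrm Df(w_\theta)H(\theta)$.

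Take an orthonormal basis $(H_a)$ of $\mathcal K$ and put $Q(\theta)=\sum_aH_a(\theta)H_a(\theta)^\top$. The same sum over an orthonormal basis of the whole space equals $NI_D$. It follows that

$$
0\preceq Q(\theta)\preceq NI_D,\qquad \int\operatorname{Tr}[NI_D-Q(\theta)]\,d\theta\le nN'.
$$

Consequently,

$$
\|B\|_{\rm HS}^2\ge\int\operatorname{Tr}\big[(\Lambda(w_\theta)\wedge\tau)\,Q(\theta)\big]\,d\theta\ge N\int\operatorname{Tr}[\Lambda(w_\theta)\wedge\tau]\,d\theta-\tau nN'.
$$

Taking expectations and comparing with (4) proves (3). ∎

**Proof of Theorem 1 –** Apply Proposition 6 with $p=2$, with $f(W)=WW^\top/m$, and with $Y$ the vector of labels. On symmetric matrices, $\mathrm Df\,\mathrm Df^\top$ acts as $A\mapsto 2(SA+AS)/m$. Its eigenvalues are $2(s_i+s_j)/m$ for $i\le j$, where the $s_i$ are the eigenvalues of $S$. Taking $\tau=2t/m$ and letting $d\to\infty$, we obtain

$$
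E_{\rm fix}\ge\frac{2t}{(M+2)^2}\Big[a(t)-\alpha\Big(1+\frac2M\Big)^2\Big],\qquad a(t)=\frac12\iint\min\Big(\frac{s+s'}t,1\Big)\,\mu_\kappa(ds)\,\mu_\kappa(ds').
$$

Choose an odd $M\in[10/\delta,12/\delta]$. Then $\alpha(1+2/M)^2\le\alpha_{\rm PR}(1-\delta/2)$ and $(M+2)^2\le196/\delta^2$.

As $t\downarrow0$, we have $a(t)\to\frac12[1-(1-\kappa)_+^2]=\alpha_{\rm PR}$. So the bound is positive for small $t$. If $\kappa\ne1$, then $a(\lambda_-)=\alpha_{\rm PR}$, and the choice $t=\lambda_-$ gives $E_{\rm fix}\ge\lambda_-\alpha_{\rm PR}\delta^3/196$. ∎

### 4.2 Making the teacher compute

We now prove Theorem 3. Almost every query will reveal one new weight with negligible error, and will thus pay for itself. Small perturbations of these queries carry out a computation, which allows some final queries to reveal two weights each.

The computation is a rounding. Let $\mathcal L=\frac\pi4+\frac\pi2\mathbb Z$, and let $[z]$ be a point of $\mathcal L$ nearest to $z$. The next lemma is proved in Appendix B.

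**Lemma 7.** *There are absolute constants $C_0\ge2$ and $T_0$ such that, for every integer $T\ge T_0$, some real polynomial $p_T$ has the following properties.*

*(a) It can be evaluated with affine operations and at most $C_0T$ squarings.*

*(b) For $\xi\sim\mathcal N(0,1)$, with probability at least $1-C_02^{-T}$, we have $|\xi|\le T$ and $|p_T(\xi)-[2^T\xi]|\le2^{-3T}$.*

**Step 1: Two kinds of queries –** The first $m(m+1)/2$ queries determine the Gram matrix of the first $m$ rows of $W$. Almost surely these rows form a basis of $\mathbb R^m$. We express all rows in their Gram-Schmidt basis, which leaves $S$ unchanged. The first $m$ rows are then known, and the others form a standard Gaussian matrix $V\in\mathbb R^{(d-m)\times m}$. One query now returns $|V^\top x+v|^2$ for any chosen $x\in\mathbb R^{d-m}$ and $v\in\mathbb R^m$.

Let $h=\lfloor\min(m,(d-m)/4)\rfloor$. Select $3h$ *work rows* of $V$, indexed by $1-h,\dots,2h$, and query their norms. For a small $\eta>0$, put

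$$
\eta_t=\eta^{3^t},\qquad\text{so that}\qquad\eta_{t+1}=\eta_t^3 .
$$

In Steps 1 to 3, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $d$ and $V$ fixed. Each of the following operations costs one query.

**(L)** *Evaluate a known affine function of one column of $V$, with error $O(\eta_{h+1})$.* For column $j$, take $L=(1+|x|^2)/\eta_{h+1}$ in the identity

$$
\frac{|V^\top x+Le_j|^2-L^2}{2L}=(V^\top x)_j+\frac{|V^\top x|^2}{2L}.
$$

**(B)** *Evaluate $\langle V_i+v,V_k+v\rangle$ exactly, for two work rows $V_i,V_k$ and any $v$.* This follows from

$$
2\langle V_i+v,V_k+v\rangle=|V_i+V_k+v|^2-|V_i|^2-|V_k|^2+|v|^2 .
$$

We divide the entries of $V$ into three classes.

- For $1\le j,t\le h$, the entries $V_{j+t,j}$ and $V_{j-t,j}$ are *scratch entries of level $t$*.
- In each column $j\le h$, we reserve $J=\lfloor h/(C_0T)\rfloor$ disjoint *data pairs* outside the work rows. They fit because $3h+2J\le d-m$.
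- Every other entry is read immediately by (L).

**Step 2: Squaring an unknown number –** Say that column $j$ *holds* a number $a$ if the learner knows an affine function $\ell$ of that column with $\ell(V)=a+o(1)$. The learner need not know $a$. A column holds its own entries, and it holds every fixed affine combination of held numbers.

We process the levels in the order $t=h,h-1,\dots,1$. At each level, each column $j\le h$ will square one held number, using two queries. We maintain the following invariant.

> Before level $t$, every work-row entry $V_{ij'}$ with $|i-j'|>t$ has an estimate $\hat V_{ij'}$ with error $O(\eta_{t+1})$.

It holds for $t=h$, because these entries were read in Step 1.

Fix $t$ and $j$, and put $i=j+t$ and $k=j-t$. Suppose that $a$ is held through $\ell$, and write $\tilde a=\ell(V)$. First use (L) on the function $V_{ij}+\eta_t\ell$, and call the answer

$$
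\hat V_{ij}=V_{ij}+\eta_t\tilde a+O(\eta_t^3).
$$

Then use (B) on the rows $i$ and $k$, with

$$
v_{j'}=\begin{cases}-\hat V_{ij'}&j'<j,\\ 1-\hat V_{ij}&j'=j,\\ -\hat V_{kj'}&j'>j.\end{cases}
$$

If $j'<j$ then $i-j'>t$, and if $j'>j$ then $j'-k>t$. By the invariant, each term $j'\neq j$ of the inner product has one factor $O(\eta_t^3)$ and one bounded factor. The answer is therefore

$$
\beta=(1-\eta_t\tilde a)(V_{kj}+v_j)+O(\eta_t^3).\tag{5}
$$

The numbers $\hat V_{ij}$ and $\hat V_{kj}:=\beta-v_j$ estimate the two scratch entries with error $O(\eta_t)$. Once all columns are processed, the invariant holds for level $t-1$.

Moreover, $V_{kj}+v_j\to V_{kj}+1-V_{ij}$, which is almost surely nonzero. Dividing in (5) and expanding $(1-\eta_t\tilde a)^{-1}$ gives

$$
\frac1{\eta_t^2}\Big(\frac{V_{kj}+v_j}{\beta}-1-\eta_t\,\ell(V)\Big)=\tilde a^2+O(\eta_t)=a^2+o(1).
$$

The left side is an affine function of column $j$ with known coefficients. Hence the column now holds $a^2$.

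In total we obtain $h^2$ separate scalar products from inner products among $3h$ rows. This separation of scales adapts Strassen's degeneration of matrix multiplication into quadratically many independent products [13].

**Step 3: Two weights from one label –** Each column $j\le h$ can perform $h\ge C_0TJ$ squarings; at unused levels it squares zero. By Lemma 7(a), we can make it hold $p_T(\xi)$ for each of its data pairs $(\xi,\zeta)$. One query (L) then returns

$$
\gamma=p_T(\xi)+2^{-T}\zeta+o(1).
$$

Set $\hat\xi=2^{-T}[\gamma]$ and $\hat\zeta=2^T(\gamma-[\gamma])$, and clip both to $[-T,T]$.

Suppose that the event of Lemma 7(b) holds and that $|\zeta|\le T$. For small $\eta$ we have $|\gamma-[2^T\xi]|<\pi/4$, so $[\gamma]=[2^T\xi]$ and both errors are at most $2^{-T}$. The complementary event has probability at most $C2^{-T}$, and on it the errors are at most $T+|\xi|$ and $T+|\zeta|$. Thus

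$$
\mathbb E\limsup_{\eta\to0}\big[(\hat\xi-\xi)^2+(\hat\zeta-\zeta)^2\big]\le C2^{-T/2}.\tag{6}
$$

**Step 4: Error and number of queries –** Collect the known rows and all estimates in a matrix $\hat W$. Let $\tilde W$ be its Frobenius projection onto the convex set $\{\|\cdot\|_{\rm op}\le3\sqrt d\}$, and output $\hat S=\tilde W\tilde W^\top/m$. Outside an event of exponentially small probability, $W$ lies in this set [14], and then

$$
\|\hat S-S\|_F\le\frac{6\sqrt d}{m}\,\|\hat W-W\|_F .
$$

There are $hJ\le md$ data pairs, and the errors on all other entries vanish with $\eta$. Since $\hat S$ is bounded, the reverse Fatou lemma applies. By (6), a sufficiently small $\eta=\eta(d,T)$ gives $\limsup_d\mathrm{MSE}\le C2^{-T/2}$.

Each entry of $V$ costs one query, except that each data pair costs one in total. The number of queries is

$$
\frac{m(m+1)}2+3h+(d-m)m-hJ=\Big(\alpha_{\rm PR}-\frac{b^2}{C_0T}+o_d(1)\Big)d^2,\qquad b=\min\Big(\kappa,\frac{1-\kappa}4\Big).
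$$

For $T=\lfloor b^2/(2C_0\alpha_{\rm PR}\delta)\rfloor$, this is below $n$ for large $d$. Theorem 3 follows when $T\ge T_0$. When $T<T_0$, it follows from the estimator $\hat S=I_d$ after enlarging $C$. ∎

### 4.3 Wide teachers

For $\kappa>1$, the matrix $S$ has a density on the space of symmetric matrices, whose dimension is $N_d=d(d+1)/2$. This density is [15]

$$
\pi(S)\propto(\det S)^{\nu}e^{-m\operatorname{Tr}S/2}\,\mathbf 1\{S\succ0\},\qquad \nu=\frac{m-d-1}2 .
$$

For large $d$ it is $C^2$ and rapidly decreasing. The Hessian of $-\log\pi$ is the operator $\mathcal H:A\mapsto\nu S^{-1}AS^{-1}$. We use the integration by parts behind the van Trees inequality [16].

**Step 1: An inequality on slices –** We may assume that the queries are linearly independent, since a redundant query can be replaced by an informative one. The labels confine $S$ to an affine slice. Its direction space $\mathcal T$ has dimension $k=N_d-n\sim\delta d^2/2$.

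The posterior density on this slice is proportional to $\pi$, even for an adaptive design. Indeed, given the past, the next label is a fixed affine function on the current slice, so the claim follows by induction and Fubini's theorem.

Let $\Xi=-P_{\mathcal T}\nabla\log\pi(S)$. On each slice, $\hat S$ and $\mathcal T$ are constant. Integrating by parts there gives

$$
\mathbb E\langle S-\hat S,\Xi\rangle=k,\qquad \mathbb E\|\Xi\|_F^2=\mathbb E\operatorname{Tr}[P_{\mathcal T}\mathcal H].
$$

By the Cauchy-Schwarz inequality,

$$
\mathbb E\|S-\hat S\|_F^2\ge\frac{k^2}{\mathbb E\operatorname{Tr}[P_{\mathcal T}\mathcal H]}.\tag{7}
$$

**Step 2: Inverse moments –** Each diagonal entry of $S^{-1}$ has the law of $m/\chi^2_{m-d+1}$ [15]. Hence

$$
\mathbb E(\operatorname{Tr}S^{-1})^2\le(1+o(1))\Big(\frac{\kappa d}{\kappa-1}\Big)^2,\qquad \mathbb E(\operatorname{Tr}S^{-1})^4=O(d^4).
$$

For each $\varepsilon>0$, the event $\lambda_{\min}(S)<\lambda_--\varepsilon$ has exponentially small probability [14]. Together with the fourth moment bound, this gives $\mathbb E\lambda_{\min}(S)^{-2}\le\lambda_-^{-2}+o(1)$.

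**Proof of Theorem 2 –** For a fixed design, $\mathcal T$ is deterministic. The operator $\mathbb E\mathcal H$ commutes with orthogonal conjugations. It therefore acts as a scalar $a$ on traceless matrices, and as a scalar of order at most $d$ on the identity. Since

$$
\operatorname{Tr}\mathcal H=\frac\nu2\big[(\operatorname{Tr}S^{-1})^2+\operatorname{Tr}S^{-2}\big],
$$

Step 2 yields

$$
a\le\frac{\mathbb E\operatorname{Tr}\mathcal H}{N_d-1}\le(1+o(1))\,\frac m2\,\frac\kappa{\kappa-1}.
$$

The denominator in (7) is at most $ka+O(d)$, which gives the lower bound. The upper bound is (2) with $\delta=1-2\alpha$. ∎

**Proof of Theorem 4(i) –** For any $\mathcal T$, we have $\operatorname{Tr}[P_{\mathcal T}\mathcal H]\le k\nu\lambda_{\min}(S)^{-2}$. By (7) and Step 2,

$$
E_{\rm ad}\ge\frac{\kappa\lambda_-^2}{\kappa-1}\,\delta=g(\kappa)\Big(1-\frac1\kappa\Big)\delta .\qquad ∎
$$

**Proof of Theorem 4(iii) –** Choose $\kappa'<\min(\kappa,1)$ with $\alpha<\kappa'^2/2$, and let $m'=\lfloor\kappa'd\rfloor$. Let $W'$ consist of the first $m'$ columns of $W$. Reveal the other columns and the span of $W'$. Write $W'=UR$, where $U$ is an orthonormal basis chosen from this span alone.

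Given the span, the law of $RR^\top$ is invariant under orthogonal conjugation. Its eigenvalues are those of $W'^\top W'$, which are independent of the span. So $RR^\top/d$ is a Wishart matrix of size $m'$ with width ratio $1/\kappa'>1$.

All labels are affine in this matrix, and $n/m'^2\to\alpha/\kappa'^2<1/2$. Part (i) shows that the squared error on $RR^\top$ is at least a constant times $d^3$. The MSE on $S$ is therefore bounded below. ∎

## 5 Discussion of the main results

**Comparison with Gaussian inputs –** For $\kappa\ge1$, the slope at $\alpha_{\rm PR}$ derived in [1] is $-2+2/\kappa$. For $\kappa>1$ this corresponds exactly to the lower bound of Theorem 2.

For $\kappa<1$, the slope in [1] can be written as $-2(1-\kappa)(2-\kappa)/[\kappa(1+\kappa)]$, while (2) has slope $-(1-\kappa)/\kappa$. A fixed design thus gains at least a factor $2(2-\kappa)/(1+\kappa)$ near the threshold. The Gaussian slope is optimal among fixed designs precisely when $\kappa\ge1$.

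**The small $\kappa$ limit –** With $\alpha=\tilde\alpha\kappa$ and $\kappa\to0$, the curve of [1] stays at $1$ until $\tilde\alpha=1/2$. The bound (2) tends to $1-\tilde\alpha$, so this plateau can be removed by choosing the inputs. The threshold $\tilde\alpha=1$ persists for all fixed designs, since the bound of Theorem 1 tends to $(1-\tilde\alpha)^3/200$.

**Why $\kappa=1$ separates two regimes –** For $\kappa>1$, the entries of $S$ satisfy no algebraic relation. Adaptivity can only steer the unobserved subspace toward directions of small variance. For $\kappa<1$, the entries $\langle V_i,V_k\rangle$ are quadratic functions of quantities that can also be measured linearly. These entries supply the multiplications in Section 4.2.

## 6 Conclusion and limitations

The perfect-recovery threshold of [1] is optimal over all non-adaptive inputs, and over all adaptive inputs when $\kappa\ge1$. For $\kappa<1$, the best non-adaptive error is polynomial in the distance to the threshold, while the best adaptive error is at most exponentially small.

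Three questions remain for $\kappa<1$. We locate the adaptive threshold only in $[\kappa^2/2,\ \kappa-\kappa^2/2]$. We locate the best non-adaptive error only between the orders $\delta^3$ and $\delta$. Finally, the design of Theorem 3 uses scales that are doubly exponentially small in $d$. It shows what exact labels permit, and we make no claim about its performance under noise or at finite precision.

## Appendix A. Two explicit designs

**Reading columns –** The inputs $e_i$ and $e_i+e_j$ reveal the first $k\le\min(m,d)$ columns of $S$ with $kd-k^2/2+O(d)$ queries. The Schur complement of the leading $k\times k$ block is independent of these columns. It has the law of $GG^\top/m$, with $G$ standard Gaussian of size $(d-k)\times(m-k)$ [15, 8].

Replacing it by its mean gives the squared error $(m-k)(d-k)(d-k+1)/m^2$. For $k/d\to s=1-\sqrt{1-2\alpha}$, the MSE tends to $(1-s)^2(1-s/\kappa)$, which is (2).

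**Proof of Theorem 4(ii) –** Split the coordinates into two halves, ignoring rounding. In the first round, read the two diagonal blocks of $S$, and pass to an eigenbasis of each. Let $I$ and $I'$ index the $k$ smallest eigenvalues in the two blocks. In the second round, read the off-diagonal block except for the entries in $I\times I'$. This uses $N_d-k^2$ queries, so we may take $k/d\to\beta=\sqrt{\delta/2}$.

In these bases, the rows $r_a$ of $W$ within each half are orthogonal, with $|r_a|^2=ms_a$, where $s_a$ is the corresponding block eigenvalue. Their directions form two independent Haar frames. Let $\mathcal U$ be the span of the $d-2k$ rows outside $I\cup I'$.

For $a\in I$ and $b\in I'$, the labels determine $\langle P_{\mathcal U}r_a,P_{\mathcal U}r_b\rangle/m$. We use this number to estimate $S_{ab}$. Condition on the first round and on the rows outside $I\cup I'$. Then $r_a$ and $r_b$ are independent, and each is uniform on a sphere in a subspace of dimension $m-d/2+k$ containing $\mathcal U^\perp$. The conditional mean squared error on $S_{ab}$ is therefore

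$$
s_as_b\,\frac{m-d+2k}{(m-d/2+k)^2}.
$$

Summing over both off-diagonal blocks, the MSE tends to

$$
\delta\,\bar s_\beta^{\,2}\,\frac{\kappa(\kappa-1+2\beta)}{(\kappa-1/2+\beta)^2},
$$

where $\bar s_\beta$ is the mean of the lowest fraction $2\beta$ of $\mu_{2\kappa}$. As $\delta\to0$, we have $\bar s_\beta\to(1-(2\kappa)^{-1/2})^2$. The coefficient of $\delta$ then tends to $g(2\kappa)(1-1/\kappa)$. ∎

## Appendix B. Proof of Lemma 7

A real product costs two squarings, since $4ab=(a+b)^2-(a-b)^2$. It thus suffices to use $O(T)$ complex multiplications. Put $\phi=2^T\xi$, and consider the event

$$
|\xi|\le T,\qquad|\cos\phi|\ge2^{-T},\qquad|\sin\phi|\ge2^{-T}.
$$

The last two conditions exclude a fraction $O(2^{-T})$ of each period. The Gaussian density is bounded and unimodal, so the event has probability $1-O(2^{-T})$. All estimates below hold on this event.

First, $10T$ complex squarings compute

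$$
z=(1+i\phi\,2^{-10T})^{2^{10T}}=e^{i\phi}+O(2^{-6T}).
$$

Next, consider the odd map $u(x)=x(3-x^2)/2$, which preserves $[0,1]$. It satisfies $u(x)\ge11x/8$ on $[0,\frac12]$, and $1-u(x)\le\frac34(1-x)$ on $[\frac12,1]$. For large $T$, the numbers $\frac12\operatorname{Re}z$ and $\frac12\operatorname{Im}z$ have absolute values in $[2^{-T-2},1]$. Starting from them, $O(T)$ iterations of $u$ give numbers $\sigma,\sigma'$ within $2^{-6T}$ of the signs of $\cos\phi$ and $\sin\phi$.

Now $e^{i[\phi]}=(\operatorname{sign}\cos\phi+i\operatorname{sign}\sin\phi)/\sqrt2$. Hence

$$
\omega:=\frac{z(\sigma-i\sigma')}{\sqrt2}=e^{i(\phi-[\phi])}+O(2^{-6T}).
$$

Since $|\phi-[\phi]|\le\pi/4$, we have $|1-\omega|\le4/5$ for large $T$. Define

$$
p_T(\xi)=\phi+\operatorname{Im}\sum_{k=1}^{20T}\frac{(1-\omega)^k}{k}.
$$

This is a real polynomial in $\xi$, computed with $O(T)$ multiplications. The sum equals $-\log\omega+O(2^{-6T})$, so $p_T(\xi)=[\phi]+O(2^{-6T})$. ∎

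## Appendix C. Proof of Theorem 5

**The lower bound –** Apply Proposition 6 to $f(W)=\mathsf T$. The $(k,l)$ block of $\Lambda$ is

$$
p\langle w_k,w_l\rangle^{p-1}I_d+p(p-1)\langle w_k,w_l\rangle^{p-2}\,w_lw_k^\top .
$$

Take $\tau=pd^{p-1}$. In $\Lambda/\tau-I_{md}$, each diagonal block has expected squared Frobenius norm $O(1)$. For each off-diagonal block this quantity is $O(d^{2-p})$. Since $p\ge3$, the total is $O(d)$, and the Cauchy-Schwarz inequality gives

$$
\mathbb E\operatorname{Tr}[\Lambda\wedge\tau]\ge\tau\big(md-O(d^{3/2})\big).
$$

If $\alpha<\kappa$, choose an odd $M$ with $\alpha(M+2p-2)^2<\kappa M^2$. Then (3) bounds the error below by a positive multiple of $d^{p+1}$. This proves the claim, because $\mathbb E\|\mathsf T\|^2\sim\kappa d^{p+1}$.

**The upper bound –** We use the classical dimension argument. The complex Zariski closure of the set of tensors $\sum_{k\le m}u_k^{\otimes p}$ has dimension at most $md$. Consider its subvariety consistent with the labels seen so far.

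In each irreducible component other than $\{\mathsf T\}$, pick a point $\mathsf T'\neq\mathsf T$. A new Gaussian input almost surely satisfies $\langle\mathsf T'-\mathsf T,x^{\otimes p}\rangle\ne0$. So each such component either drops in dimension or disappears. After $md+1$ labels, only $\mathsf T$ remains. ∎
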